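\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[numbers]{natbib}
\usepackage{fullpage}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DRCR}{\mathrm{DRCR}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Prediction accuracy and the distributionally-robust competitive ratio:\\ exact characterizations without hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributionally-robust competitive ratio (DRCR) evaluates an online algorithm that is given several sets of instances, each guaranteed to contain the input with a stated probability, called its accuracy.
Yoshinaga and Kawase (2026) proved that, for nested sets, the optimal DRCR is monotone and concave in the accuracies.
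For ski rental with purchase cost $B$, they computed the optimal DRCR, and the critical accuracy at which a prediction starts to help, by linear programs with at least $B$ variables.
We remove the nesting assumption and determine, for every intersection pattern of the sets, exactly which functions of the accuracies occur as the optimal DRCR of randomized competitive algorithms.
For ski rental with arbitrary unions of intervals as predictions, we compute an $\epsilon$-optimal algorithm in time polynomial in the input length and $\log(1/\epsilon)$, so the dependence on $B$ becomes polylogarithmic.
We give a closed formula for the critical accuracy, and explicit inequalities that decide whether any given collection of interval predictions beats the classical ratio.
Finally, for every single interval and every $B$, we determine the whole consistency--robustness trade-off, and hence the optimal DRCR at every accuracy.
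\end{abstract}

\section{Introduction}
The competitive ratio judges an online algorithm by its worst input, even when that input is unlikely.
\emph{Algorithms with predictions}~\citep{PSK18,LV21} try to do better on the inputs that a forecast points to.
Let $\mathcal I$ be the instance set of a minimization problem, and let $R_A(I)=\ALG(I)/\OPT(I)$ be the expected cost of algorithm $A$ on $I$ divided by the offline optimum.
If the forecast is a set $\Theta\subseteq\mathcal I$, the \emph{consistency} and \emph{robustness} of $A$ are
\[
c(A)=\sup_{I\in\Theta}R_A(I)\quad\text{and}\quad r(A)=\sup_{I\in\mathcal I}R_A(I).
\]
Neither number reflects how often the forecast is right.
\citet{SHCHWB24} introduced a measure that does, and \citet{YK26} extended it to several predictions.

\begin{dfn}[DRCR~\citep{SHCHWB24,YK26}]
A \emph{prediction profile} consists of nonempty sets $\Theta_1,\dots,\Theta_n\subseteq\mathcal I$ and a vector $\delta\in[0,1]^n$.
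Let $\mathcal D_\delta$ be the set of distributions $d$ on $\mathcal I$ with $d(\Theta_i)\ge1-\delta_i$ for all $i$.
The DRCR of $A$ and the \emph{optimal DRCR} are
\[
\DRCR_\delta(A)=\sup_{d\in\mathcal D_\delta}\mathbb E_{I\sim d}[R_A(I)]
\quad\text{and}\quad V(\delta)=\inf_A\DRCR_\delta(A).
\]
\end{dfn}

For one prediction, $\DRCR_\delta(A)=(1-\delta)c(A)+\delta r(A)$~\citep{SHCHWB24}.
A profile is \emph{hierarchical} if $\Theta_1\subseteq\dots\subseteq\Theta_n$ and $\delta_1\ge\dots\ge\delta_n$.
Our starting point is the following result.

\begin{thm}[\citep{YK26}]\label{thm:YK}
On hierarchical profiles, $\DRCR_\delta(A)$ is affine in $\delta$, and $V$ is concave and non-decreasing.
\end{thm}

For ski rental with nested intervals, Yoshinaga and Kawase derive from this a linear program (LP) with $O(B+n)$ variables and constraints.
Its dual describes the set $\{\delta: V(\delta)\ge v\}$ with the help of auxiliary variables, and a further LP gives the critical accuracy of one interval.

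Three questions remain.
First, forecasts from different sources need not be nested, and the DRCR of a fixed algorithm is then no longer affine. What shape can $V$ have?
Second, $B$ takes only about $\log_2B$ bits to write down, so the LPs are exponentially larger than their input. Is there a polynomial-time method?
Third, what is the critical accuracy as a function of the prediction?
We answer all three.

\subsection{Our results}
In Section~\ref{sec:structure}, we strengthen Theorem~\ref{thm:YK} to a characterization (Theorem~\ref{thm:structure}).
Concavity and monotonicity hold for arbitrary sets, by a standard mixing argument.
For randomized competitive algorithms, $V$ is also continuous and satisfies an envelope identity determined by how the sets intersect.
Conversely, every concave function with these two properties and values in $[1,\infty)$ is the optimal DRCR of some problem.

In Section~\ref{sec:ski}, we study ski rental.
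For arbitrary finite unions of intervals, an optimal algorithm can be described by $O(1)$ numbers per interval.
An $\epsilon$-optimal choice of these numbers can be found in polynomial time (Theorem~\ref{thm:poly}).
For any collection of intervals, we describe the accuracies that give no improvement over the classical ratio by inequalities in $\delta$ alone (Theorem~\ref{thm:useless}).
For one set $\Theta$ with supremum $u$, the prediction helps exactly when its accuracy exceeds
\[
\frac1{1-q^B}\left(\sum_{\tau\in\Theta,\ \tau<B}\frac{\tau q^{\tau-1}}{B^2}
+q^{B-1}\min\left\{1,\frac{(u-B+1)_+}{B}\right\}\right),\qquad q=1-\frac1B
\]
(Theorem~\ref{thm:critical}).
For one interval, we find all attainable pairs of consistency and robustness, and the entire function $V$ (Theorem~\ref{thm:interval}).

\subsection{Related work}
The DRCR is close to the diffuse adversary of \citet{KP00}.
Ambiguity sets given by nested confidence sets also appear in distributionally robust optimization~\citep{WKS14}.
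For randomized ski rental, the earlier DRCR results~\citep{SHCHWB24,YK26} are LP formulations.
Both papers move purchase probability to earlier days in order to discard most days after $B$.
Our normal form uses the same idea, and compresses the days before $B$ as well.

Geometric purchase distributions go back to \citet{KMMO94}.
\citet{PSK18} adapted them to point predictions, and \citet{WZ20} proved that the resulting trade-off is optimal for large $B$.
\citet{LCL25} designed algorithms that are Pareto-optimal for each individual point prediction, which is the case $\ell=u$ of the setting in Theorem~\ref{thm:interval}.
\citet{KF26} minimize the expected cost under one predicted distribution subject to a robustness bound.
Their distribution functions, like ours, grow geometrically where a constraint is tight.
Step-function bounds on the ratio were studied for one-way trading by \citet{ADEL24}.
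Other probabilistic forecasts for ski rental are treated in~\citep{SVW25,CD26}.
Our use of hardest input distributions is the minimax method of \citet{Y77}.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, compare vectors coordinatewise, and put $0\cdot\infty=0$.
The \emph{miss vector} of an instance $I$ is the vector $\sigma\in\{0,1\}^n$ with $\sigma_i=1$ exactly when $I\notin\Theta_i$.
The \emph{pattern} $\Sigma$ of the sets is the set of miss vectors that occur.
Let $P(\delta)$ be the set of distributions $p$ on $\Sigma$ with $\sum_\sigma p_\sigma\sigma\le\delta$.
Then $\mathcal D_\delta$ is nonempty exactly on the polytope
\[
\Delta=\{\delta\in[0,1]^n: x\le\delta\text{ for some }x\in\conv\Sigma\},
\]
and we always assume $\delta\in\Delta$.
Since each $\Theta_i$ is nonempty, $\Delta$ contains the all-ones vector and its $n$ neighbors in the cube.
Hence $\Delta$ is full-dimensional.

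Let $c_\sigma(A)$ be the supremum of $R_A$ over the instances with miss vector $\sigma$.
Once the probability of each miss vector is fixed, the adversary may choose freely among the instances having that vector.
Thus
\begin{equation}\label{eq:pattern}
\DRCR_\delta(A)=\max_{p\in P(\delta)}\sum_{\sigma\in\Sigma}p_\sigma c_\sigma(A).
\end{equation}
The same holds for any finer finite partition of $\mathcal I$.

We call a problem \emph{regular} if all its admissible algorithms have finite robustness and a random choice between two admissible algorithms is admissible.
Discarding the algorithms of infinite robustness does not change $V$ in the interior of $\Delta$, because there every miss vector can receive positive probability.

\begin{dfn}[Ski rental with prediction sets]
Renting costs $1$ per day and buying costs an integer $B\ge2$.
The instance is the number $\tau\ge1$ of skiing days, and $\OPT(\tau)=\min\{\tau,B\}$.
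A plan to buy on day $t$ costs $\tau$ if $\tau<t$, and $t-1+B$ otherwise.
Each $\Theta_i$ is a finite union of integer intervals, which may be unbounded.
The algorithm chooses its purchase day at random.
\end{dfn}

\section{Structures of the DRCR}\label{sec:structure}
Without nesting, \eqref{eq:pattern} need not be affine.
For example, take $\Sigma=\{0,1\}^2$ and an algorithm whose ratio is $2$ when both predictions fail and $1$ otherwise.
Its DRCR is $1+\min\{\delta_1,\delta_2\}$.
In place of affinity we use two facts from convex analysis.

\begin{lemma}\label{lem:convex}
\textup{(a)} If $P,U\subseteq\mathbb R^k$ are nonempty and convex and $P$ is compact, then
$\inf_{y\in U}\max_{p\in P}p\cdot y=\max_{p\in P}\inf_{y\in U}p\cdot y$ \textup{\citep{S58}}.
\textup{(b)} A finite concave function on a polytope is lower semicontinuous \textup{\citep[Theorems 10.2 and 20.5]{R70}}.
\end{lemma}

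\begin{thm}\label{thm:structure}
Fix a pattern $\Sigma$ of $n$ nonempty sets.
\begin{enumerate}
\item[(i)] For every problem with pattern $\Sigma$, the function $V\colon\Delta\to[1,\infty]$ is concave and non-decreasing.
\item[(ii)] A function $v\colon\Delta\to[1,\infty)$ is the optimal DRCR of some regular problem with pattern $\Sigma$ if and only if it is continuous, concave, and satisfies
\begin{equation}\label{eq:envelope}
v(\delta)=\max\{v(x):x\in\conv\Sigma,\ x\le\delta\}\qquad(\delta\in\Delta).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The set $P(\delta)$ grows with $\delta$, and $\lambda P(\delta)+(1-\lambda)P(\delta')\subseteq P(\lambda\delta+(1-\lambda)\delta')$ for $\lambda\in[0,1]$.
So \eqref{eq:pattern} is non-decreasing and concave for each $A$.
Both properties pass to the infimum, which proves (i).

We next prove necessity in (ii).
For a regular problem, LP duality writes \eqref{eq:pattern} on $\Delta$ as a minimum of finitely many affine functions of $\delta$.
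Hence $V$ is finite and upper semicontinuous, and by Lemma~\ref{lem:convex}(b) it is continuous.
The set
\[
U=\{y\in\mathbb R^\Sigma: y\ge(c_\sigma(A))_\sigma\text{ for some }A\}
\]
is convex, because algorithms can be mixed.
By Lemma~\ref{lem:convex}(a), some $p\in P(\delta)$ satisfies $V(\delta)=\inf_{y\in U}p\cdot y$.
Its mean $x=\sum_\sigma p_\sigma\sigma$ lies in $\conv\Sigma$ and satisfies $x\le\delta$.
Since $p\in P(x)$, we get $V(x)\ge V(\delta)$.
Together with monotonicity, this gives \eqref{eq:envelope}.

For sufficiency, let $v$ have the three properties.
By \eqref{eq:envelope}, it is non-decreasing.
For each interior point $y$ of $\Delta$, choose an affine function $L_y$ with $L_y\ge v$ on $\Delta$ and $L_y(y)=v(y)$.
Increasing one coordinate of $y$ slightly does not decrease $v$, so $L_y$ is non-decreasing.
The concave function $h=\inf_yL_y$ is at least $v$ and equals $v$ in the interior.
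For any $x\in\Delta$, any interior $y$ and $0<\lambda<1$,
\[
(1-\lambda)h(x)+\lambda h(y)\le h((1-\lambda)x+\lambda y)=v((1-\lambda)x+\lambda y).
\]
Letting $\lambda\to0$ shows that $h=v$ on all of $\Delta$.

Now let $\mathcal I=\Sigma\times\{1,2\}$ and $\Theta_i=\{(\sigma,k):\sigma_i=0\}$.
The algorithm must choose one action before the instance is revealed.
For each interior point $y$, there is an action that costs $L_y(\sigma)\ge1$ on $(\sigma,k)$.
For each instance $I$, there is an action that costs $1$ on $I$ and $2\max v$ on every other instance.
Thus $\OPT\equiv1$.
We admit all finite mixtures of actions, so the problem is regular.

Action $y$ has DRCR at most $L_y(\delta)$, and hence $V\le h=v$.
For the reverse inequality, take $x$ attaining the maximum in \eqref{eq:envelope}.
Draw $\sigma$ from a distribution with mean $x$, and draw $k$ uniformly and independently.
This distribution belongs to $\mathcal D_\delta$.
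Under it, action $y$ has expected cost $L_y(x)\ge v(x)=v(\delta)$.
No instance has probability above $1/2$, so each action of the second kind has expected cost at least $\max v$.
Therefore $V(\delta)\ge v(\delta)$.
\end{proof}

If $\Sigma=\{0,1\}^n$, then \eqref{eq:envelope} says only that $v$ is non-decreasing.
If $\Theta_1\subsetneq\dots\subsetneq\Theta_n\subsetneq\mathcal I$, then $\conv\Sigma$ is the set of hierarchical vectors $\delta$.
Any continuous, concave, non-decreasing $g\ge1$ on that set has the extension
$v(\delta)=g(\delta_1,\min\{\delta_1,\delta_2\},\dots,\min_i\delta_i)$, which satisfies (ii).
So continuity is the only property of $V$ that can be added to Theorem~\ref{thm:YK} for all regular problems.

\section{Application: Ski rental problem}\label{sec:ski}
Section~\ref{sec:poly} computes an optimal algorithm, Section~\ref{sec:useless} determines when predictions help, and Section~\ref{sec:interval} solves the case of one interval.
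Throughout, we put
\[
q=1-\frac1B,\qquad \beta=\frac1q,\qquad \rho=\frac1{1-q^B}.
\]
The number $\rho$ is the classical optimal randomized competitive ratio.

\subsection{A polynomial-time computation of the optimal algorithm}\label{sec:poly}
We identify an algorithm with the distribution function $F_t=\Pr[T\le t]$ of its purchase day $T\in\{1,2,\dots,\infty\}$, where $F_0=0$.
Its expected cost is
\begin{equation}\label{eq:cost}
C_F(\tau)=\tau+BF_\tau-\sum_{t=1}^{\tau}F_t .
\end{equation}
Consequently, for every real $\gamma$,
\begin{align}
C_F(t)-C_F(t-1)&=1-F_t+B(F_t-F_{t-1})\label{eq:inc1}\\
&=1+\gamma+(B-1)\bigl((F_t+\gamma)-\beta(F_{t-1}+\gamma)\bigr).\label{eq:inc2}
\end{align}
In particular, $C_F$ is non-decreasing, and so is $R_F$ on $[B,\infty)$.

Let $1=a_1<\dots<a_m=N$ list the day $1$, the day $B$, and every day on which membership in some $\Theta_i$ differs from that on the previous day.
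The \emph{cells} are $J_j=[a_j,a_{j+1}-1]$ for $j<m$, and $J_m=[N,\infty)$.
The number $m$ is at most two more than twice the number of input intervals.
A cell is \emph{early} if $a_j<B$, and \emph{late} otherwise.

We may always assume $F_N=1$.
Indeed, replacing $T$ by $\min\{T,N\}$ leaves the cost unchanged for $\tau<N$.
For $\tau\ge N$ the new cost is at most $\mathbb E[T]-1+B=\lim_{\tau\to\infty}C_F(\tau)$.
So the supremum of the ratio does not increase on any cell.

Let $Z\subseteq\mathbb R^{2m-1}$ be the set of vectors $z=(\gamma_1,\dots,\gamma_m,\phi_1,\dots,\phi_{m-1})$ with
$0\le\gamma_j\le N+B$ and $0\le\phi_1\le\dots\le\phi_{m-1}\le\phi_m\coloneqq1$.
For $t\in J_j$, define
\begin{equation}\label{eq:normal}
F^z_t=\begin{cases}
\min\{\phi_{j+1},\ (\phi_j+\gamma_j)\beta^{t-a_j}-\gamma_j\}&\text{if $J_j$ is early},\\
\phi_j&\text{if $J_j$ is late}.
\end{cases}
\end{equation}
For $z\in Z$ this is a distribution function.
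The \emph{test day} $k_j$ is the last day of $J_j$ if $J_j$ is late and $j<m$, and is $a_j$ otherwise.
Note that $F^z_{k_j}=\phi_j$.

\begin{lemma}\label{lem:normal}
\textup{(a)} For all $z\in Z$ and $j\in[m]$, we have $\sup_{J_j}R_{F^z}\le\max\{1+\gamma_j,R_{F^z}(k_j)\}$.

\noindent\textup{(b)} For every algorithm $G$, there is $z\in Z$ with $\sup_{J_j}R_{F^z}\le1+\gamma_j\le\sup_{J_j}R_G$ for all $j$.
\end{lemma}

\begin{proof}
(a) On a late cell the ratio is non-decreasing, and on $J_m$ it is constant.
If $t-1$ and $t$ lie in an early cell $J_j$, then $F^z_t+\gamma_j\le\beta(F^z_{t-1}+\gamma_j)$.
By \eqref{eq:inc2}, the cost then grows by at most $1+\gamma_j$ while $\OPT$ grows by $1$.

(b) Assume $G_N=1$, and put $\gamma_j=\sup_{J_j}R_G-1\in[0,N+B]$.
Consider the algorithms $F$ with $F_N=1$ and $R_F\le1+\gamma_j$ on $J_j$ for all $j$.
They form a nonempty compact set, so one of them maximizes $\sum_{t\le N}F_t$.
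We show that this $F$ equals $F^z$ with $\phi_j=F_{a_j}$.

Call $t\in J_j$ \emph{tight} if $R_F(t)=1+\gamma_j$, and \emph{slack} otherwise.
By \eqref{eq:cost}, raising $F_t$ increases $C_F(\tau)$ only for $\tau=t$.
Maximality therefore gives
\begin{equation}\label{eq:slack}
F_t=F_{t+1}\qquad\text{for every slack day }t<N.
\end{equation}
Suppose that $t$ and $t+1$ lie in the same late cell and $F_t<F_{t+1}$.
Then $t$ is tight by \eqref{eq:slack}, and $C_F(t+1)>C_F(t)$ by \eqref{eq:inc1}, which violates the bound on day $t+1$.
So $F$ is constant on late cells.

Now let $J_j$ be early.
If $t\in J_j$ is slack, then $C_F(t+1)-C_F(t)\le1$ by \eqref{eq:inc1} and \eqref{eq:slack}.
Hence $t+1$ is also slack if it lies in $J_j$.
The tight days thus form an initial segment of $J_j$, and by \eqref{eq:slack} we have $F_t=\phi_{j+1}$ on the remaining days.
Write $Y_t=(\phi_j+\gamma_j)\beta^{t-a_j}-\gamma_j$, which is non-decreasing.
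On tight days, \eqref{eq:inc2} gives $Y_t=F_t\le\phi_{j+1}$.
On the first slack day $t$ we have $F_t\le Y_t$: this is trivial if $t=a_j$, and follows from \eqref{eq:inc2} otherwise.
So $\phi_{j+1}\le Y_t$ on all slack days, and \eqref{eq:normal} holds.
\end{proof}

The lemma leads to a convex program whose dimension does not grow with $B$.
Let $\Pi$ be the set of distributions $p$ on $[m]$ with $\sum_{j:J_j\subseteq\Theta_i}p_j\ge1-\delta_i$ for all $i$.
Define
\[
r_j(z)=\frac{k_j+B\phi_j-\sum_{t\le k_j}F^z_t}{\min\{k_j,B\}},\qquad
\Phi(z)=1+\max_{p\in\Pi}\sum_jp_j\gamma_j+\max_j\bigl(r_j(z)-1-\gamma_j\bigr)_+ .
\]
Each $F^z_t$ is concave in $z$, so $\Phi$ is convex on all of $\mathbb R^{2m-1}$.

\begin{thm}\label{thm:poly}
For every prediction profile, $V(\delta)=\min_{z\in Z}\Phi(z)$, and $F^z$ is optimal for every minimizer $z$.
Suppose that $B$, the interval endpoints and the rational vector $\delta$ are given in binary.
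Then, in time polynomial in the input length and $\log(1/\epsilon)$, one can compute $V(\delta)$ to within $\epsilon$ and find $z\in Z$ with $\DRCR_\delta(F^z)\le V(\delta)+\epsilon$.
\end{thm}

The proof is in Appendix~\ref{app:poly}.
A polynomial-time algorithm cannot print $V(\delta)$ as an exact fraction, since already $\rho=B^B/(B^B-(B-1)^B)$ has order $B\log B$ bits in lowest terms.

We do not use the finite LP of \citep[Theorem 4]{YK26}, which needs a small correction at a boundary.
When the largest interval ends on day $B$, that LP allows purchases only up to day $B$.
For $\Theta=[1,B]$ and $\delta=0$, however, the optimal value $1$ requires buying later.

\subsection{An explicit characterization of the critical accuracies}\label{sec:useless}
We always have $V(\delta)\le\rho$.
Call a profile \emph{useless} if $V(\delta)=\rho$.
We find the useless profiles by describing all input distributions that force the ratio $\rho$.
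Put
\[
\mu_\tau=\frac{\rho\,\tau q^{\tau-1}}{B^2}\quad(1\le\tau<B),\qquad
\mu(\Theta)=\sum_{\tau\in\Theta,\ \tau<B}\mu_\tau,\qquad \kappa=\rho q^{B-1}.
\]
Since $\tau q^{\tau-1}/B=(B+\tau-1)q^{\tau-1}-(B+\tau)q^\tau$, we have
\begin{equation}\label{eq:mu}
\mu([\ell,u])=\frac\rho B\bigl((B+\ell-1)q^{\ell-1}-(B+u)q^u\bigr)\qquad(\ell\le u<B).
\end{equation}
In particular, $\mu([1,B-1])=1-\kappa$.

For algorithms with $F_N=1$, every instance $\tau\ge N$ is equivalent to $N$.
For a distribution $d$ on $[N]$, let $K_t(d)$ be the expected ratio of buying on day $t$.
Lemma~\ref{lem:convex}(a) gives
\begin{equation}\label{eq:minimax}
V(\delta)=\max_d\min_{t\in[N]}K_t(d),
\end{equation}
where $d$ ranges over the distributions on $[N]$ that lie in $\mathcal D_\delta$.

\begin{lemma}\label{lem:hardest}
Let $d$ be a distribution on $[N]$, and put $D(k)=\sum_{\tau=B}^kd_\tau$.
Then $\min_tK_t(d)\le\rho$.
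Equality holds if and only if $d_\tau=\mu_\tau$ for all $\tau<B$ and
\begin{equation}\label{eq:tail}
B\,D(k)+\sum_{s=B}^{k-1}D(s)\le\kappa(k-B+1)\qquad(B\le k<N).
\end{equation}
\end{lemma}

\begin{proof}
Let $X_t=\sum_{\tau\ge t}d_\tau/\min\{\tau,B\}$.
Then $\sum_{t=1}^BX_t=1$ and $K_t=\sum_{s<t}X_s+BX_t$.
The classical purchase probabilities $w_t=\rho q^{B-t}/B$ for $t\in[B]$ are positive and sum to $1$.
They satisfy $Bw_s+\sum_{t=s+1}^Bw_t=\rho$ for each $s\in[B]$, so $\sum_{t=1}^Bw_tK_t=\rho$.
Thus $\min_tK_t\le\rho$, with equality exactly when $K_1=\dots=K_B=\rho$ and $K_t\ge K_B$ for all $t>B$.

We have $K_1=BX_1$ and $K_{t+1}-K_t=B(X_{t+1}-qX_t)$.
So the first condition says that $X_t=\rho q^{t-1}/B$ for $t\in[B]$.
Since $d_\tau=\tau(X_\tau-X_{\tau+1})$ for $\tau<B$ and $BX_B=1-\sum_{\tau<B}d_\tau$, this is equivalent to $d_\tau=\mu_\tau$ for all $\tau<B$.
In that case $BX_s=\kappa-D(s-1)$ for $s\ge B$, and therefore
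\[
B(K_{k+1}-K_B)=\kappa(k-B+1)-\sum_{s=B}^{k-1}D(s)-B\,D(k).
\]
So the second condition is \eqref{eq:tail}.
\end{proof}

Now let $\Theta_i=[\ell_i,u_i]$ be arbitrary intervals.
The \emph{excess} of prediction $i$ is $e_i=1-\delta_i-\mu(\Theta_i)$.
For $B-1\le k\le\infty$, let $M(k)$ be the largest total excess of a possibly empty family of pairwise disjoint predicted intervals with $B\le u_i\le k$.
This step function is computed by the usual recursion for weighted interval scheduling.
For nested intervals, $M(k)$ is simply the largest of $0$ and the $e_i$ with $B\le u_i\le k$.

\begin{thm}\label{thm:useless}
A profile of intervals is useless if and only if the following conditions hold:
\begin{enumerate}
\item[(a)] $e_i\le0$ whenever $u_i<B$;
\item[(b)] $M(\infty)\le\kappa$;
\item[(c)] $B\,M(u_i)+\sum_{s=B}^{u_i-1}M(s)\le\kappa(u_i-B+1)$ whenever $B\le u_i<\infty$.
\end{enumerate}
\end{thm}

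\begin{proof}
Suppose the profile is useless.
By \eqref{eq:minimax}, some $d\in\mathcal D_\delta$ attains equality in Lemma~\ref{lem:hardest}.
For such $d$, prediction $i$ says that $d(\Theta_i\cap[B,N])\ge e_i$.
This gives (a).
Summing over disjoint intervals gives (b), and also $D(k)\ge M(k)$ for $B\le k<N$.
Every finite $u_i$ is less than $N$, so \eqref{eq:tail} implies (c).

Conversely, assume (a)--(c).
Define $d$ by $d_\tau=\mu_\tau$ for $\tau<B$, $D(k)=M(k)$ for $B\le k<N$, and $D(N)=\kappa$.
This is a distribution, by (b) and the monotonicity of $M$.
The predictions with $u_i<B$ hold by (a).
If $u_i\ge B$, put $\ell'=\max\{\ell_i,B\}$.
We can add $\Theta_i$ to any family counted in $M(\ell'-1)$, so
\[
d(\Theta_i\cap[B,N])\ge M(u_i)-M(\ell'-1)\ge e_i,
\]
where the first inequality uses (b) if $u_i=\infty$.
Thus $d\in\mathcal D_\delta$.

We check \eqref{eq:tail} by induction on $k$, starting from $0\le0$ at $k=B-1$.
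If $k$ is a right endpoint, it is (c).
Otherwise $M(k)=M(k-1)$, so the left side grows by $M(k-1)\le\kappa$ while the right side grows by $\kappa$.
Lemma~\ref{lem:hardest} and \eqref{eq:minimax} now give $V(\delta)=\rho$.
\end{proof}

For one prediction, let $\delta^*$ be the least $\delta$ with $V(\delta)=\rho$, as in~\citep{YK26}.

\begin{thm}\label{thm:critical}
For a single prediction set $\Theta$ with $u=\sup\Theta$,
\[
1-\delta^*=\mu(\Theta)+\kappa\min\left\{1,\frac{(u-B+1)_+}{B}\right\}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:minimax}, $1-\delta^*$ is the maximum of $d(\Theta)=\mu(\Theta)+d(\Theta\cap[B,N])$ over the distributions attaining equality in Lemma~\ref{lem:hardest}.
If $u<B$ or $u=\infty$, placing the whole mass $\kappa$ on $N$ attains the maximum.
Otherwise $B\le u<N$, and \eqref{eq:tail} gives
\[
d(\Theta\cap[B,N])\le D(u)\le\kappa\min\{1,(u-B+1)/B\}.
\]
Place exactly this mass on $u$ and the rest of $\kappa$ on $N$.
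Then \eqref{eq:tail} holds for $k\le u$, and afterwards its left side grows by at most $\kappa$ per day.
\end{proof}

The two examples plotted in~\citep{YK26} have $\Theta=[3,8]$.
The formula gives $\delta^*=581/2101$ for $B=5$, and $\delta^*\approx0.6973$ for $B=10$.

Useless predictions can help when combined, even if they are nested.
By Theorem~\ref{thm:critical}, the set $\{B\}$ with accuracy $\kappa/B$ is useless, and so is $[B,2B-1]$ with accuracy $\kappa$.
Together they violate condition (c) at $u_i=2B-1$.

\subsection{The exact solution for one interval}\label{sec:interval}
Let $\Theta=[\ell,u]$.
Since ratios are non-decreasing on $[B,\infty)$, replacing $\ell$ by $\min\{\ell,B\}$ does not change the consistency.
So we assume $\ell\le B$.
For $0\le\gamma\le\eta$, call $(\gamma,\eta)$ \emph{attainable} if some algorithm has $c\le1+\gamma$ and $r\le1+\eta$.
Then $V(\delta)-1$ is the infimum of $(1-\delta)\gamma+\delta\eta$ over the attainable pairs.

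On a day $t\le B$, these requirements read
\begin{equation}\label{eq:day}
(B-1)F_t\le h_t\,t+\sum_{s<t}F_s,
\end{equation}
where $h_t=\gamma$ for $t\in\Theta$ and $h_t=\eta$ otherwise.
We write down the largest non-decreasing solution.
Put $g_s=\sum_{t=1}^s(\beta^t-1)=B(\beta^s-1)-s$, and let
\[
\zeta=\min_{0\le s<\ell}\frac{\gamma\ell+\eta g_s}{B-\ell+s}\quad\text{if }\ell<B,
\qquad \zeta=\infty\quad\text{if }\ell=B.
\]
Let $\bar t=B$ if $u<B$, and $\bar t=B-1$ otherwise.
For $0\le t\le\bar t$, define
\[
E_t=\begin{cases}
\min\{\zeta,\ \eta(\beta^t-1)\}&\text{if }t<\ell,\\
(\zeta+\gamma)\beta^{t-\ell}-\gamma&\text{if }\ell\le t\le u,\\
(\zeta+\gamma)\beta^{t-\ell}+(\eta-\gamma)(1+u/B)\beta^{t-u}-\eta&\text{if }t>u,
\end{cases}
\]
and put $H_k=H_k(\gamma,\eta)=\sum_{t=1}^kE_t$.
The sequence $E$ is non-decreasing, starts at $E_0=0$, and is positively homogeneous in $(\gamma,\eta)$.

\begin{lemma}\label{lem:largest}
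Every algorithm attaining $(\gamma,\eta)$ satisfies $F_t\le E_t$ for $t\le\bar t$.
For every $\psi\ge0$, the sequence $\min\{E_t,\psi\}$ satisfies \eqref{eq:day} for $t\le\bar t$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:day} can be written as $\sum_{s=1}^t(B-1-t+s)(F_s-F_{s-1})\le h_tt$.
The coefficients are nonnegative for $t\le B$, and capping a non-decreasing sequence at a nonnegative constant increases none of its increments.
So capping preserves \eqref{eq:day}, and for the second claim it suffices to check $E$ itself.

The sequence $\eta(\beta^t-1)$ satisfies \eqref{eq:day} with equality for $t<\ell$.
Hence $E$ satisfies \eqref{eq:day} on these days, and induction gives $F_t\le\eta(\beta^t-1)$ there.
This finishes the proof if $\ell=B$.

Let $\ell<B$.
For $0\le s<\ell$, monotonicity of $F$ and \eqref{eq:day} give
$(B-1)F_\ell\le\gamma\ell+\eta g_s+(\ell-1-s)F_\ell$.
So $F_\ell\le\zeta$, and $F_t\le E_t$ for all $t\le\ell$.
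Moreover,
\[
\sum_{t<\ell}E_t=\min_{0\le s<\ell}\bigl(\eta g_s+(\ell-1-s)\zeta\bigr)=(B-1)\zeta-\gamma\ell
\]
by the definition of $\zeta$.
Thus $E$ satisfies \eqref{eq:day} with equality at $t=\ell$.
By \eqref{eq:inc2}, equality persists on later days provided that $E_t+h_t=\beta(E_{t-1}+h_t)$ for $t\ne u+1$, and
\[
E_{u+1}+\eta=\beta\bigl(E_u+\eta+(\eta-\gamma)u/B\bigr)\qquad\text{if }u<B.
\]
The definition of $E$ satisfies both.
Induction now gives $F_t\le E_t$ for $\ell<t\le\bar t$.
\end{proof}

\begin{thm}\label{thm:interval}
Let $\Theta=[\ell,u]$ with $\ell\le B$, and let $0\le\gamma\le\eta$.
\begin{enumerate}
\item[(i)] If $u<B$, then $(\gamma,\eta)$ is attainable if and only if
\begin{equation}\label{eq:short}
(\zeta+\gamma)q^\ell+(\eta-\gamma)(1+u/B)q^u\ge(1+\eta)q^B .
\end{equation}
The optimal DRCR is
\[
V(\delta)=1+\min_{s\in\{0,\dots,\ell\}}
\frac{q^B\bigl(\ell q^s-(1-\delta)(\ell-s)\bigr)}{s\,q^\ell+(\ell-s)(1+u/B)q^u-\ell q^{B+s}}.
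\]
\item[(ii)] If $B\le u\le\infty$, then $(\gamma,\eta)$ is attainable if and only if
\begin{equation}\label{eq:long}
k-H_k\le B\gamma+(B+k-u)_+(\eta-\gamma)\qquad(0\le k<B).
\end{equation}
The optimal DRCR is
\[
V(\delta)=1+\inf_{0\le\theta<1}\ \max_{k\in[B-1]}
\frac{k\,\bigl(1-(1-\delta)\theta\bigr)}{H_k(1-\theta,1)+B(1-\theta)+(B+k-u)_+\,\theta}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Case (i).}
Here $N=B$, so we may assume $F_B=1$.
By Lemma~\ref{lem:largest}, attainability implies $E_B\ge1$.
Conversely, if $E_B\ge1$, then $F_t=\min\{E_t,1\}$ for $t\le B$ defines an algorithm that satisfies \eqref{eq:day} and has constant cost from day $B$ on.
The condition $E_B\ge1$ is \eqref{eq:short}.

This condition forces $\eta>0$.
Write $\gamma=(1-\theta)\eta$ and $\zeta=\xi\eta$, where $\theta\in[0,1]$.
Equality in \eqref{eq:day} at $t=\ell$ becomes
\[
(B-1)\xi-\sum_{t=1}^{\ell-1}\min\{\xi,\beta^t-1\}=(1-\theta)\ell .
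\]
The left side is strictly increasing in $\xi$.
It equals $\ell-(\ell-s)\beta^s$ at $\xi=\beta^s-1$ for $s=0,\dots,\ell$, and is affine between consecutive such points.
Hence $\xi$ is affine in $\theta$ between consecutive points of $1=\theta_0>\dots>\theta_\ell=0$, where $\theta_s=(\ell-s)\beta^s/\ell$.
Condition \eqref{eq:short} reads $\eta\,Q(\theta)\ge q^B$, where
\[
Q(\theta)=(\xi+1-\theta)q^\ell+\theta(1+u/B)q^u-q^B .
\]
At the breakpoints,
\[
Q(\theta_s)=\frac{\beta^s}{\ell}\bigl(sq^\ell+(\ell-s)(1+u/B)q^u\bigr)-q^B>0,
\]
because $\ell\le u<B$.
So $Q>0$ on $[0,1]$, and $V(\delta)-1=\min_\theta q^B(1-(1-\delta)\theta)/Q(\theta)$.
Between consecutive breakpoints this is a ratio of affine functions, and is therefore monotone.
The minimum is attained at some $\theta_s$, which gives the formula.

\medskip\noindent\textbf{Case (ii).}
First let $u<\infty$, and put $k_0=u-B$.
Suppose $F$ attains $(\gamma,\eta)$.
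As $N=u+1$, we may assume $F_{u+1}=1$.
With $\psi=F_u$, \eqref{eq:inc1} gives $C_F(u+1)=C_F(u)+B(1-\psi)$.
For $0\le k<B$, Lemma~\ref{lem:largest} gives $\sum_{t\le u}F_t\le H_k+(u-k)\psi$, that is,
\begin{equation}\label{eq:Cu}
C_F(u)\ge B+k-H_k-(k-k_0)(1-\psi).
\end{equation}
Put $\omega=(k-k_0)_+\in[0,B)$. Then
\[
B+k-H_k\le C_F(u)+\omega(1-\psi)
=\Bigl(1-\frac\omega B\Bigr)C_F(u)+\frac\omega B\,C_F(u+1)
\le B(1+\gamma)+\omega(\eta-\gamma),
\]
which is \eqref{eq:long}.

Conversely, assume \eqref{eq:long}.
Set $E_t=\infty$ for $t\ge B$, and define
\[
\psi=\min\bigl\{1,\max\{1-\eta+\gamma,\ E_{k_0}\}\bigr\},\qquad
F_t=\begin{cases}\min\{E_t,\psi\}&\text{if }t\le u,\\ 1&\text{if }t>u.\end{cases}
\]
By Lemma~\ref{lem:largest}, the requirements hold on all days before $B$.
There is an index $0\le k<B$ with $E_k\le\psi\le E_{k+1}$, and \eqref{eq:Cu} is an equality for every such $k$.
We distinguish three possibilities.
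\begin{itemize}
\item If $E_{k_0}>\psi$, then $\psi=1$ and $k<k_0$.
\item If $E_{k_0}=\psi$, then we may take $k=k_0$.
\item If $E_{k_0}<\psi$, then $1-\psi=\eta-\gamma$ and $k\ge k_0$.
\end{itemize}
In each of them $(k-k_0)(1-\psi)=(k-k_0)_+(\eta-\gamma)$, so \eqref{eq:long} gives $C_F(u)\le B(1+\gamma)$.
This covers all days in $[B,u]$.
For $\tau>u$ we have $C_F(\tau)=C_F(u)+B(1-\psi)\le B(1+\eta)$, since $1-\psi\le\eta-\gamma$.

If $u=\infty$, the inequalities \eqref{eq:long} are those for $u=2B$.
They are necessary because $[\ell,2B]\subseteq\Theta$.
They are sufficient because the algorithm constructed for $u=2B$ has $\psi=1$, so its cost is constant from day $B$ on.

Finally, \eqref{eq:long} is trivial for $k=0$, and for $k=1$ it forces $\eta>0$.
Substituting $\gamma=(1-\theta)\eta$ and taking the least feasible $\eta$ gives the formula for $V$.
We may omit $\theta=1$, since an attainable pair $(0,\eta)$ is a limit of attainable pairs $(\gamma,\eta)$ with $\gamma>0$.
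\end{proof}

\section{Conclusion}
We characterized the functions that occur as the optimal DRCR of a regular problem, with no assumption on how the predicted sets intersect.
For ski rental, we replaced LPs of pseudo-polynomial size by a polynomial-time algorithm, and obtained explicit answers for the critical accuracies and for one interval.

Two questions are left open.
Theorem~\ref{thm:poly} relies on the ellipsoid method, and a combinatorial algorithm for interval profiles would be preferable.
Also, Theorem~\ref{thm:useless} treats the target value $\rho$, and we do not know an equally simple description for several intervals and smaller targets.

\appendix
\section{Deferred proofs}
\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
We use the following form of the ellipsoid method~\citep[Theorem 4.3.13]{GLS88}.
Let $Z\subseteq\mathbb R^k$ be a convex body given by a membership oracle, a ball contained in it, and a ball containing it.
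Let $\Phi\colon\mathbb R^k\to\mathbb R$ be convex and given by an oracle that evaluates it at rational points to any requested precision.
Then, for rational $\epsilon'>0$, one can find in oracle-polynomial time a rational point $y$ within distance $\epsilon'$ of $Z$ such that $\Phi(y)\le\Phi(x)+\epsilon'$ for every $x$ whose $\epsilon'$-ball lies in $Z$.

\begin{proof}
\textbf{The value of the program.}
For $z\in Z$ we have $r_j(z)=R_{F^z}(k_j)$.
By Lemma~\ref{lem:normal}(a), the ratio of $F^z$ on $J_j$ is at most $1+\gamma_j+(r_j(z)-1-\gamma_j)_+$.
Applying \eqref{eq:pattern} to the partition into cells gives $\DRCR_\delta(F^z)\le\Phi(z)$.
Conversely, given an algorithm $G$, take $z$ from Lemma~\ref{lem:normal}(b).
The last term of $\Phi(z)$ vanishes, and so $\Phi(z)\le\DRCR_\delta(G)$.
This proves the first assertion.

\medskip\noindent\textbf{Evaluating $\Phi$.}
The maximum over $\Pi$ is an LP with $m$ variables.
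The only other nontrivial step is to sum $F^z_t$ over an early cell.
Such a sum has fewer than $B$ terms of the form $\min\{\phi,\ w\beta^i-\gamma\}$, where $i=0,1,\dots$ and $\phi,w,\gamma$ are rational.
For $i\le B$ we have $1\le\beta^i\le4$.
Repeated squaring with $b+O(\log B)$ bits therefore computes $\beta^i$ to within $2^{-b}$.

The sequence $w\beta^i-\gamma$ is monotone, so it crosses $\phi$ at most once.
We locate the crossing by binary search, evaluating the terms to within $\nu$.
By monotonicity, a term is placed on the wrong side of the crossing only if it is within $\nu$ of $\phi$.
The resulting error in the sum is at most $B\nu$.
The two parts are then summed in closed form, using $\sum_{i=0}^{k-1}\beta^i=(B-1)(\beta^k-1)$.
Hence $\Phi(z)$ can be evaluated in time polynomial in the input length, the length of $z$, and the number of bits requested.

\medskip\noindent\textbf{Minimizing $\Phi$.}
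The polytope $Z$ has $O(m)$ explicit constraints and lies in $[0,N+B]^{2m-1}$.
It contains the ball of radius $1/(2m)$ about the point $z_0$ with $\gamma_j=1$ and $\phi_j=j/m$.
In the maximum norm each $F^z_t$ is $7$-Lipschitz in $z$, so $\Phi$ is $O(N)$-Lipschitz, as $B\le N$.

Apply the ellipsoid method with $\epsilon'<1/(2m)$ to obtain $y$.
If $z^*$ minimizes $\Phi$ on $Z$, the $\epsilon'$-ball about $(1-2m\epsilon')z^*+2m\epsilon'z_0$ lies in $Z$.
Hence $\Phi(y)\le V(\delta)+O(mN^2\epsilon')$.
Clip each coordinate of $y$ to its allowed range, and replace the $\phi_j$ by their running maxima.
This moves each coordinate by at most $2\epsilon'$ and yields a point $z\in Z$ with
\[
V(\delta)\le\DRCR_\delta(F^z)\le\Phi(z)\le V(\delta)+O(mN^2\epsilon').
\]
Take $\epsilon'$ to be a sufficiently small constant multiple of $\epsilon/(mN^2)$, and output $z$ together with an approximation of $\Phi(z)$.
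Since $m$ and $\log N$ are at most linear in the input length, the running time is polynomial.
\end{proof}

\end{document}
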